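# A Fixed Worst-Case Instance for Staged Descent in Constrained Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garner, Lerman and Zhang proved that their staged block coordinate descent method for matrix problems with coordinate and spectral constraints stops within $O(1/\epsilon^2)$ iterations. We show that this order is attained on a problem which does not depend on $\epsilon$. We use the polar retraction and, as in their analysis, set all tolerances to $\epsilon$. For every Armijo constant $\alpha<1/2$ and every backtracking factor, we construct a strongly convex quadratic objective on symmetric $4\times4$ matrices, with one linear equation and with eigenvalues confined to disjoint intervals. From every point of an open set of feasible starts, the method takes $\Theta(1/\epsilon^2)$ iterations as $\epsilon\to0$. For $\alpha\ge1/2$ we obtain the same count from a start depending on $\epsilon$.

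Two upper bounds locate the cause. Without coordinate constraints, every fixed problem with a polynomial objective and a polytope of admissible spectra takes $O(\epsilon^{-3/2}\log(1/\epsilon))$ iterations. On our example, a change to the rule for selecting the block reduces the count to $O(\log(1/\epsilon))$.

## 1 Introduction

A matrix optimization model may restrict the entries of its variable, its spectrum, or both. General spectral restrictions were studied in [6, 9]. Garner, Lerman and Zhang [7] combined the two kinds in a model whose symmetric version is

$$\min\ F(X)\quad\text{s.t.}\quad G(X)=0,\quad g(\lambda(X))\le0,\quad X\in\mathcal S^{n\times n}.\tag{1}$$

Their method, Staged-BCD, updates the eigenvalues until they are $\epsilon$-stationary and then tries an update of the eigenvectors. It moves both blocks together only when both are $\epsilon$-stationary. They proved that it reaches an $(\epsilon,\epsilon)$-approximate KKT point in $O(1/\epsilon^2)$ iterations [7, Section 7.4].

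There are good reasons to expect such a bound to be loose on any one problem. The classical slow examples for steepest descent either fall short of the exponent two [3] or change with $\epsilon$ [4], and the oracle lower bound of [2] also uses a different function for each $\epsilon$. Gratton, Sim and Toint [8] showed that many descent methods need only $o(1/\epsilon^2)$ iterations on every fixed function. For polynomials with bounded gradient trajectories, Josz [10] obtained $o(1/\epsilon)$ for the gradient method with a small constant step.

This paper shows that no such refinement holds for Staged-BCD. With the polar retraction and all tolerances equal to $\epsilon$, we prove three results.

- **The bound is attained (Theorem 8).** For Armijo constant $\alpha<1/2$, a single $4\times4$ instance with a strongly convex quadratic objective requires $\Theta(1/\epsilon^2)$ iterations for all small $\epsilon$, from an open set of starts. The instance depends only on the line-search constants, and the conclusion survives small perturbations of its data. For $\alpha\ge1/2$ the instance is still fixed, but our start depends on $\epsilon$.
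- **The coordinate constraint is necessary (Theorem 10).** If $G$ is absent, $F$ is a polynomial, and affine inequalities confine the spectrum to a polytope, the count is $O(\epsilon^{-3/2}\log(1/\epsilon))$.
- **The block selection rule causes the loss (Theorem 11).** With a relative test for entering a block, our instance is solved from the same starts in $O(\log(1/\epsilon))$ iterations.

Cycling of block methods goes back to Powell [11], and smooth convex examples appear in [1]. The closest antecedent of our mechanism is the work of Dinh, Kurdyka and Orro [5]. They showed that a polynomial's gradient flow along a nonintegrable field of subspaces can have bounded trajectories of infinite length. In our example the two block updates span such a field, and the iterates circle a curve of points that are stationary in each block without being KKT points. The main work is to show that the radius of this motion shrinks to order $\epsilon$ and then stops shrinking. The error left by the stopping rule for the eigenvalues holds it there.

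**Remark 1.1.** Our lower bound concerns this algorithm and is not an oracle bound. The example satisfies Assumptions 1–6 of [7] when the Lipschitz conditions are required for bounded spectra, as in [7, Appendix A], and the error bound for the eigenvector block is required for spectra satisfying the spectral constraints. We check this in Appendix A and prove the matching upper bound directly.

## 2 The Algorithm Revisited

Write $X=Q\operatorname{Diag}(y)Q^\top$ with $Q$ orthogonal and $y$ decreasing, and let $z=(Q,y)$. Denote the resulting objective and equality constraints by $f(z)$ and $c(z)$, and the feasible set by $\mathcal C$. The slices $\mathcal C_y(Q)$ and $\mathcal C_x(y)$ are obtained by fixing $Q$ and $y$ respectively. As in [7], the letter $x$ labels the block $Q$. The orthogonal group carries the Frobenius metric and the polar retraction.

An inequality is *almost active* if its value lies in $[-\epsilon,0]$. A tangent direction is *admissible* if it has norm at most one, lies in the kernel of $dc$, and increases no almost active inequality to first order. Let $m_{KKT}(z)$ be the maximum of $-df$ over admissible directions. Let $m_y(z)$ and $m_x(z)$ be the maxima over those which move only $y$ or only $Q$.

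> **Algorithm 1 (Staged-BCD [7], all tolerances equal to $\epsilon$).**
>
> **Input:** $z\in\mathcal C$, constants $\alpha,\gamma\in(0,1)$, and a base step $t_b>0$.
>
> 1. If $m_y>\epsilon$, select a $y$-update. Otherwise, if $m_x>\epsilon$, select an $x$-update. Otherwise, if $m_{KKT}>\epsilon$, select a joint update. Otherwise stop.
> 2. Let $m$ be the selected measure. Form $z(t)$ by taking a step $t$ in a maximizing direction, retracting, and projecting onto $\mathcal C_y(Q)$, $\mathcal C_x(y)$ or $\mathcal C$ respectively.
> 3. Take the first $t$ among $t_b,\gamma t_b,\gamma^2t_b,\dots$ with $f(z(t))\le f(z)-\alpha tm$. Replace $z$ by $z(t)$ and return to step 1.

A *$y$-phase* is a maximal run of consecutive $y$-updates, possibly empty. We use the notation

$$r=\frac1{2(1-\alpha)}>\frac12,\qquad \mathcal G=\{t_b\gamma^j: j\in\mathbb Z\}.$$

The letter $\kappa$ denotes a positive constant, independent of $\epsilon$, which may change between occurrences.

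## 3 A Four-by-Four Example

### 3.1 The Model

Let $y^\circ=(3,1,-1,-3)^\top$ and $\Lambda=\operatorname{Diag}(y^\circ)$, and let $\mathbf 1$ be the vector of ones. Identify the plane $P=\{\mathbf 1,y^\circ\}^\perp$ isometrically with $\mathbb C$. For $d\in\mathbb R^4$, write $d'\in\mathbb C$ for its projection onto $P$. All inner products are real.

For skew-symmetric $\Omega$, put $e(\Omega)=\Omega\mathbf 1/\sqrt2$. The map $e$ is an isometry from

$$\{(w\mathbf 1^\top-\mathbf 1w^\top)/\sqrt8:\ w\perp\mathbf 1\}$$

onto $\mathbf 1^\perp$. It vanishes on the three-dimensional orthogonal complement of this space.

The example has parameters $\rho>0$ and $\beta>\max\{1,|\mu|\}$, where $\mu=1-\rho(1+i)$. They will be chosen in Section 4. Set

$$b=\beta\frac{\beta^2-\mu}{|\beta^2-\mu|},\qquad a=\frac\mu b,\qquad h=\frac{|\beta^2-\mu|}{\sqrt2\,\beta}.$$

Since $\bar a=\bar\mu b/\beta^2$, these numbers satisfy

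$$|a|<1,\qquad |b|=\beta,\qquad 1-ab=\rho(1+i),\qquad b=\bar a+\sqrt2h,\qquad h>0.\tag{2}$$

Every symmetric matrix is uniquely of the form $\Omega\Lambda-\Lambda\Omega+\operatorname{Diag}(d)$ with $\Omega$ skew-symmetric. We may therefore define a quadratic form by

$$q\big(\Omega\Lambda-\Lambda\Omega+\operatorname{Diag}(d)\big)=\tfrac12\|\Omega\|_F^2+\tfrac12\|d\|^2+\langle e(\Omega),ad'\rangle .$$

It is positive definite because $|a|<1$. For $M>0$, our instance of (1) is

$$\begin{aligned}\min\ & F(X)=h\operatorname{Tr}X+\tfrac M2(\operatorname{Tr}X)^2+q(X-\Lambda)\\ \text{s.t. }&\langle I+\mathbf 1\mathbf 1^\top,X\rangle=0,\\ &y_j^\circ-\tfrac14\le\lambda_j(X)\le y_j^\circ+\tfrac14,\quad j=1,\dots,4.\end{aligned}\tag{3}$$

The objective is strongly convex, and every feasible matrix has distinct eigenvalues. Let $\mathcal L=\{z\in\mathcal C:f(z)\le1/M\}$, and assume $\epsilon<1/8$ from now on. The following routine facts are proved in Appendix A.

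**Lemma 1.** *For all sufficiently large $M$:*

1. *Both partial gradients of $c$ are nonzero on $\mathcal C$, and the two slices through a feasible point depend continuously on that point in the Hausdorff metric.*
2. *No inequality is almost active on $\mathcal L$.*
3. *An update with measure $m$ from a point of $\mathcal L$ lowers $f$ by at least $\kappa m^2$.*

We always take $M$ this large.

### 3.2 Block Gradients as Coordinates

Near $z^\circ=(I,y^\circ)$, use the coordinates $Q=\exp\Omega$ and $y=y^\circ+d$. Let $O_j$ denote terms of order at least $j$ in $(\Omega,d)$. Since $c(Q,y)=\sum_jy_j(1+(Q^\top\mathbf 1)_j^2)$, we have

$$\begin{aligned}\nabla_yc&=2\cdot\mathbf 1-2\sqrt2\,e(\Omega)+O_2,\\ c&=2\langle\mathbf 1,d\rangle-2\sqrt2\langle e(\Omega),y^\circ\rangle+O_2,\\ f&=h\langle\mathbf 1,d\rangle+\tfrac M2\langle\mathbf 1,d\rangle^2+\tfrac12\|\Omega\|_F^2+\tfrac12\|d\|^2+\langle e(\Omega),ad'\rangle+O_3.\end{aligned}\tag{4}$$

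The tangent spaces of the two slices at $z^\circ$ are thus

$$T_x=\{\Omega:e(\Omega)\in P\}\cong\mathbb C\times\mathbb R^3,\qquad T_y=\mathbf 1^\perp\cong\mathbb C\times\mathbb R.$$

These identifications are isometries, with complex components $\Omega'=e(\Omega)$ and $d'$. A double prime denotes the remaining component. We regard a complex number as a vector whose remaining component is zero.

Extend these coordinates to smooth orthonormal frames for the tangent spaces of nearby slices. Let $u(z)$ and $v(z)$ be the gradients of $f$ along the $x$-slice and the $y$-slice, written in these frames. Then $m_x=\|u\|$ and $m_y=\|v\|$, and the search directions are $-u/\|u\|$ and $-v/\|v\|$.

**Lemma 2.** *The map $\Psi=(u,v,f)$ vanishes at $z^\circ$ and is a coordinate chart of $\mathcal C$ near that point. Moreover $m_{KKT}(z^\circ)>0$, and for $\Omega\in T_x$ and $d\in T_y$,*

$$Du(z^\circ)[\Omega,d]=\Omega+ad',\qquad Dv(z^\circ)[\Omega,d]=d+b\Omega'.\tag{5}$$

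*Proof.* By (4), the gradient of $f$ in $Q$ vanishes at $z^\circ$. The variation of the frame therefore contributes nothing to $Du(z^\circ)$, and the first formula follows from (4).

Subtracting a multiple of $\nabla_yc$ from $\nabla_yf$ does not change $v$, and

$$\nabla_yf-\tfrac h2\nabla_yc=M\langle\mathbf 1,d\rangle\mathbf 1+d+\bar a\,e(\Omega)'+\sqrt2h\,e(\Omega)+O_2 .$$

This also vanishes at $z^\circ$. On $T_x\oplus T_y$ its linear part is $d+b\Omega'$, by (2).

The linear map (5) is invertible because $ab\ne1$. The differential $df=h\langle\mathbf 1,d\rangle$ vanishes on the eight-dimensional space $T_x\oplus T_y$. By (4), it does not vanish on the nine-dimensional tangent space of $\mathcal C$. Hence $m_{KKT}(z^\circ)>0$ and $D\Psi(z^\circ)$ is invertible. ∎

If (5) were a Hessian, we would have $b=\bar a$. The symmetry fails because the two blocks are stationary with different Lagrange multipliers. This allows $ab$ to be nonreal, which will make the iterates rotate.

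### 3.3 A Single Update

For small $\omega>0$, let $U\subset\mathcal L$ be the part of the chart domain where $\|u\|,\|v\|,|f|<\omega$.

**Lemma 3.** *Let $\xi\in(0,1/2)$. If $\omega$ is small enough, then $m_{KKT}\ge\kappa$ on $U$, and every $x$- or $y$-update from $U$ ends in the chart domain. Its measure $m$ and accepted step $t\in\mathcal G$ satisfy*

$$(1-\xi)\,rt\le m\le(1+\xi)\,rt/\gamma,\tag{6}$$

*and it lowers $f$ by at most $tm$. With $\tau=t/m$, the new block gradients are*

$$\begin{aligned}&x\text{-update:}&u^+&=(1-\tau)u,&v^+&=v-\tau bu',\\ &y\text{-update:}&u^+&=u-\tau av',&v^+&=(1-\tau)v,\end{aligned}\tag{7}$$

*each up to an error of norm at most $\xi t$.*

*Proof.* We first consider short trial steps. Near $z^\circ$ the slices form smooth families of manifolds. For small $t$, the trial point is therefore a smooth function of $z$, $t$ and the unit search direction, and its velocity at $t=0$ is that direction.

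By (4), $z^\circ$ is a critical point of $f$ on each of its two slices, with identity Hessian. Thus $f(z(t))$ has second derivative one at $z=z^\circ$, $t=0$, for every unit direction in either slice. By continuity, there is $t_0\in(0,t_b]$ such that for $t\le t_0$ and $z$ near $z^\circ$,

$$f(z(t))=f(z)-tm+\tfrac12t^2(1+E),\qquad |E|\le\xi.\tag{8}$$

After decreasing $t_0$ and the neighborhood, $z(t)$ stays in the chart domain, and (5) gives (7) with the stated errors.

We next show that every $t\in[t_0,t_b]$ is rejected when $z$ is close to $z^\circ$. Otherwise, compactness and Lemma 1(1) give a trial point $\hat z$ issued from $z^\circ$, with a unit direction and a step $t\ge t_0$, such that $f(\hat z)\le0$. On both slices through $z^\circ$ the matrix $X$ has trace zero, so $F=q(X-\Lambda)$ there. Hence $\hat z$ represents $\Lambda$.

For a $y$-update in direction $d$, this says that $y^\circ+td$ projects to $y^\circ$. That is impossible, since $y^\circ+sd$ is feasible and closer for small $s>0$.

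For an $x$-update in direction $\Omega$, it says that a diagonal sign matrix is a nearest point of $\mathcal C_x(y^\circ)$ to

$$W=(I+t\Omega)S,\qquad S=(I-t^2\Omega^2)^{-1/2}\succ0.$$

The matrix $\Omega S$ is skew-symmetric, so $W$ has positive diagonal. Thus $I$ is strictly closer to $W$ than any other sign matrix. But $I$ is not a nearest point either, because $\Omega$ is tangent to the slice and $\langle W-I,\Omega\rangle=t\operatorname{Tr}(\Omega^\top\Omega S)>0$.

The accepted step therefore satisfies $t<t_0$. By (8), it lowers $f$ by at most $tm$, and its acceptance gives the left inequality in (6). The step $t/\gamma$ was tried and rejected. If $t/\gamma\le t_0$, then (8) gives the right inequality. If $t/\gamma>t_0$, that inequality holds once $\omega\le rt_0$. Finally, the bound on $m_{KKT}$ follows from Lemma 2 by continuity. ∎

## 4 Lower Bound Analysis

We introduce a small parameter $\eta$ and apply Lemma 3 with $\xi=\eta^2$. Our choices will have $\beta\ge2$, with $\rho$ and $\beta$ bounded in terms of $\alpha$ and $\gamma$.

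In this section, constants in $O(\cdot)$ depend only on $\alpha$ and $\gamma$. The notation $o(\cdot)$ refers to $\eta\to0$, uniformly in all other quantities. This uniformity holds because the estimates use only (2) and the conclusions of Lemma 3. At the end we fix $\eta$, then $M$, then $\omega$, all independently of $\epsilon$.

In Lemmas 4–7, the updates under discussion are assumed to start in $U$. Since $r>1/2$, inequality (6) confines $\tau$ to a fixed compact subinterval of $(0,2)$ when $\eta$ is small.

### 4.1 Y-Updating Phase

**Lemma 4.** *Suppose a $y$-phase begins with block gradients $(u,w)$. After any number of its updates, $f$ has fallen by $O(\|w\|^2)$, and the gradients satisfy*

$$\tilde v=\sigma w+O(\eta^2\|w\|),\qquad \tilde u=u+a(\tilde v-w)'+O(\eta^2\|w\|).$$

*Here $\sigma\in[-1,1]$ is the product of the factors $1-\tau$ so far.*

*Proof.* By (7), each update contracts $\|v\|$ by a fixed factor. The steps therefore sum to $O(\|w\|)$, and the errors sum to $O(\eta^2\|w\|)$. Apart from these errors, an update multiplies $v$ by $1-\tau$ and preserves $u-av'$. Summing the bounds $tm$ controls the decrease of $f$. ∎

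When $\alpha<1/2$ we have $r<1$, so an accepted step can overshoot the minimum along its line. We now choose $\beta$ so that, at one particular scale, an entire $y$-phase overshoots by a prescribed small fraction.

Choose a compact interval $K\subset(r,\min\{1,r/\gamma\})$ with

$$\max K>\frac1{1+\gamma},\qquad \gamma(1-\min K)>1-\max K.$$

Both conditions hold when $K$ nearly fills the open interval. If $r/\gamma\ge1$ this is immediate. Otherwise both reduce to $r(1+\gamma)>\gamma$, which follows from $r>1/2$. By the second condition, every positive number has the form $\gamma^k(1-x)$ with $k\in\mathbb Z$ and $x\in K$.

Set $\beta_1=\max K$ and $\beta_0=1-\beta_1$. For $j\ge1$, write $\beta_j=\gamma^k(1-x)$ in this form and put $\beta_{j+1}=\gamma^kx$. Then

$$\frac{\beta_{j+1}}{\beta_j}\ge\frac r{1-r}>1,\qquad\frac{\beta_1}{\beta_0}>\frac1\gamma .$$

Fix $\theta\in(1,\gamma\beta_1/\beta_0)$. For a large odd integer $N$, choose

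$$\eta=\beta_0/\beta_N,\qquad \beta\in[2,2/\gamma)\cap\{\gamma^k\beta_N:k\in\mathbb Z\},\qquad\rho=r-\eta/2.\tag{9}$$

Here $\eta\to0$ as $N\to\infty$. Since $0<\rho<1$, we have $|\mu|<1$, so these parameters are allowed in Section 3.1. Given $\epsilon$, let $\ell_*\in\mathcal G$ be the unique step with

$$\theta\le\frac{\epsilon}{\eta\beta\ell_*}<\frac\theta\gamma.\tag{10}$$

**Lemma 5.** *Assume $\alpha<1/2$ and (9). A $y$-phase beginning with $v=w$, where $\|w\|=\beta\ell_*+o(\eta\ell_*)$, ends with $v=-\eta w+o(\eta\ell_*)$.*

*Proof.* Consider the nominal lengths $L_j=\beta\ell_*\beta_j/\beta_N$ for $0\le j\le N$. By construction, for $j\ge1$ there are $x_j\in K$ and $t_j\in\mathcal G$ with

$$L_j=x_jt_j,\qquad L_{j-1}=t_j-L_j.$$

Geometric growth gives $\sum t_j=O(\ell_*)$. Every $L_j$ is at least $L_0=\eta\beta\ell_*$.

Suppose $\|v\|=L_j+o(\eta\ell_*)$ with $j\ge1$. Then $\|v\|>\epsilon$, by (10) and the choice of $\theta$. Since $K$ is a compact subset of $(r,r/\gamma)$, inequality (6) forces the step $t_j$. Since $\max K<1$, this step has $\tau>1$. The new length is $t_j-\|v\|$, up to an error of at most $\eta^2t_j$.

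By induction, the deviation from the nominal length never exceeds its initial value plus $\eta^2\sum t_j$. This is $o(\eta\ell_*)$. After $N$ updates the length is $L_0+o(\eta\ell_*)<\epsilon$, and the phase ends. All $N$ factors $1-\tau$ are negative and $N$ is odd. Lemma 4 now gives $\sigma=-\eta+o(\eta)$. ∎

### 4.2 X-Updating Phase

A *round* is an $x$-update followed by a $y$-phase. Let $(u_k,v_k)$ be the gradients at the start of round $k$, so that $\|v_k\|\le\epsilon$. Let $\ell_k$ be the step of its $x$-update, and put

$$R_k=\|u_k\|,\qquad s_k=u_k'/R_k,\qquad\tau_k=\ell_k/R_k.$$

By (7), its $y$-phase begins with

$$w_k=v_k-\ell_kbs_k+O(\eta^2\ell_k).\tag{11}$$

The next lemma holds for every $\alpha$.

**Lemma 6.** *Suppose $\epsilon=O(\eta\ell_k)$ and $|s_k|\ge1/2$. Then, for some real $\sigma_k=O(\eta)$,*

$$u_{k+1}'=\big(R_k-\rho(1+i)\ell_k\big)s_k+a(v_{k+1}-v_k)'+O(\eta^2\ell_k),\tag{12}$$

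$$u_{k+1}''=(1-\tau_k)u_k''+O(\eta^2\ell_k),\tag{13}$$

$$v_{k+1}=-\sigma_k\ell_kbs_k+O(\eta^2\ell_k).\tag{14}$$

*During the round, both gradients are $O(R_k)$ and $f$ falls by $O(R_k^2)$.*

*Proof.* By (11), $\|w_k\|$ is bounded above and below by constant multiples of $\ell_k$. Combining (7), (11) and Lemma 4 gives

$$u_{k+1}=(1-\tau_k)u_k+\ell_kab\,s_k+a(v_{k+1}-v_k)'+O(\eta^2\ell_k).$$

By (2), this yields (12) and (13).

Lemma 4 also gives $v_{k+1}=\sigma_kw_k+O(\eta^2\ell_k)$. Since $\|v_{k+1}\|\le\epsilon$, we have $\sigma_k=O(\eta)$. Thus $\sigma_kv_k=O(\eta^2\ell_k)$, and (14) follows from (11). The last assertion follows from Lemmas 3 and 4. ∎

The choice $\rho=r-\eta/2$ can now be explained. If the $y$-phases were exact, (12) would pull $R_k$ toward $\rho\ell_k$. This lies just below the value $r\ell_k$ at which the line search shortens its step, so the iterates would pass to ever smaller scales. At the scale $\ell_*$, the overshoot of Lemma 5 adds $\eta\ell_*$ and prevents the passage.

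**Lemma 7.** *Assume $\alpha<1/2$ and (9), with $N$ sufficiently large. Suppose $\|u_0''\|\le\eta|u_0'|$ and $R_0/\ell_*$ is sufficiently large. As long as the iterates remain in $U$, every round is followed by another, and*

$$R_k>\epsilon,\qquad \ell_k\ge\ell_*,\qquad\|u_k''\|\le\eta|u_k'|.\tag{15}$$

*Moreover, for a constant $\kappa$ depending only on $\alpha$ and $\gamma$,*

$$R_k\le(1-\kappa\eta)^kR_0+O(\epsilon/\eta).\tag{16}$$

*Proof.* The hypotheses and (6) give (15) for $k=0$. Assume it holds up to $k$. Then Lemma 6 applies to all rounds $j\le k$, and $|s_j|=1-O(\eta^2)$.

*The complex component remains dominant.* We have

$$|1-\tau r(1+i)|^2-(1-\tau)^2=\tau\big[2(1-r)+(2r^2-1)\tau\big].$$

The bracket is affine in $\tau$. It is positive at $\tau=0$, and at $\tau=1/r$ it equals $2-1/r>0$. By (6), for small $\eta$ it follows that $|1-\tau_kr(1+i)|\ge|1-\tau_k|+\kappa$. Equations (12) and (13) then give

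$$|u_{k+1}'|\ge\big(|1-\tau_k|+\kappa-O(\eta)\big)|u_k'|,\qquad \|u_{k+1}''\|\le\eta\big(|1-\tau_k|+O(\eta)\big)|u_k'|.$$

This proves the last part of (15) for $k+1$. Consequently, for all $j\le k$,

$$R_{j+1}=\sqrt{(R_j-r\ell_j)^2+r^2\ell_j^2}+O(\eta\ell_j).\tag{17}$$

In particular $R_{k+1}\ge(r-O(\eta))\ell_*>\epsilon$, so round $k+1$ takes place.

*The step cannot fall below $\ell_*$.* Measure steps and gradients in units of $\ell_*$, and suppose $\ell_{k+1}<1$. Then $\ell_{k+1}\le\gamma$, and (6) gives

$$R_{k+1}\le(1+\eta^2)r.\tag{18}$$

By (6) and (17), $R_{j+1}\ge\kappa R_j$ for $j\le k$. Since $R_0$ is large in these units, we must have $k\ge2$.

Suppose $j\le k$ and $R_{j+1}\le r+o(1)$. As $\ell_j\in\{1,\gamma^{-1},\gamma^{-2},\dots\}$, equation (17) forces $\ell_j=1$ and $R_j=r+o(1)$. Equation (12) then gives $s_{j+1}=-is_j+o(1)$. Starting from (18), we apply this observation to $j=k$, $k-1$ and $k-2$ in turn.

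Now let $j\in\{k-1,k\}$. By (14), $v_j$ is a real multiple of $bs_{j-1}$ of size $O(\eta)$, up to an error $O(\eta^2)$. Since $\langle s_{j-1},s_j\rangle=o(1)$, we obtain $\langle v_j,bs_j\rangle=o(\eta)$. Hence (11) gives

$$\|w_j\|^2=\beta^2|s_j|^2-2\langle v_j,bs_j\rangle+O(\eta^2)=\beta^2+o(\eta).$$

Lemma 5 applies and yields $v_{j+1}=\eta bs_j+o(\eta)$. Using $s_{k-1}=is_k+o(1)$ and (2), we find

$$a(v_{k+1}-v_k)'=\eta\,ab(1-i)s_k+o(\eta)=\eta(1-2\rho-i)s_k+o(\eta).$$

Substitute this into (12). The imaginary part of $u_{k+1}'/s_k$ is $-(\rho+\eta)+o(\eta)$, and so

$$R_{k+1}\ge\rho+\eta-o(\eta)=r+\eta/2-o(\eta).$$

This contradicts (18) for small $\eta$ and completes the proof of (15).

*The radius shrinks to order $\epsilon/\eta$.* By (6) and (9), we have $\gamma/2\le\tau_k\rho\le1-\eta/3$. Therefore

$$|1-\tau_k\rho(1+i)|^2=1-2\tau_k\rho(1-\tau_k\rho)\le1-\gamma\eta/3.$$

The factor $|1-\tau_k|$ is bounded away from one. Thus (12) and (13) give $R_{k+1}\le(1-\kappa\eta)R_k+2\epsilon$, which implies (16). ∎

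### 4.3 Overall Complexity

It remains to count how many rounds fit inside $U$.

**Theorem 8.** *For every $\alpha,\gamma\in(0,1)$ there is an instance of (3) such that, for every $t_b>0$, the following hold with constants $\kappa_1,\kappa_2>0$ independent of $\epsilon$.*

1. *From any point of $\mathcal L$, Algorithm 1 stops within $\kappa_2/\epsilon^2$ iterations.*
2. *If $\alpha<1/2$, there is a nonempty set $V\subset\mathcal L$, open in $\mathcal C$, with the following property. For each start in $V$ and all sufficiently small $\epsilon$, the algorithm performs at least $\kappa_1/\epsilon^2$ $x$-updates without a joint update, and $m_{KKT}\ge\kappa_1$ throughout.*
3. *If $\alpha\ge1/2$, then for every sufficiently small $\epsilon$ the same conclusion holds for some start in $\mathcal L$.*

*Proof.* Part 1 follows from Lemma 1(3), since $f$ is bounded on $\mathcal L$.

For part 2, fix parameters (9) for which Lemma 7 holds, and then fix $M$ and $\omega$. For a small $\omega_1>0$, let

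$$V=\{z\in U:\ \|u\|<\omega_1,\ \ |f|<\omega/2,\ \ \|u''\|<\tfrac\eta2|u'|,\ \ \|v\|<\eta^2|u'|\}.$$

This set is open and nonempty by Lemma 2. Fix a start in $V$. By Lemma 4, the initial $y$-phase changes $u$ by $O(\eta^2|u'|)$ and $f$ by $O(\omega_1^2)$. Hence $\|u_0''\|\le\eta|u_0'|$, and $R_0$ is bounded below independently of $\epsilon$. Since $\ell_*\to0$ with $\epsilon$, Lemma 7 applies for all small $\epsilon$.

Suppose the updates so far have started in $U$. By Lemma 6 and (16), at every stage of the first $T$ rounds,

$$\|u\|+\|v\|=O(\omega_1+\epsilon/\eta),\qquad |f|\le\omega/2+O\big(\omega_1^2/\eta+T\epsilon^2/\eta^2\big).$$

Choose $\omega_1$ and $\kappa_1$ so small that both bounds are below $\omega$ for $T=\lceil\kappa_1/\epsilon^2\rceil$ and small $\epsilon$. An update from $U$ ends in the chart domain, so these bounds place its endpoint in $U$ again. By induction, all $T$ rounds take place in $U$. Lemma 3 gives the bound on $m_{KKT}$.

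For part 3, take $\rho=r/\sqrt\gamma$ and $\beta=2+|\mu|$. Fix a small $\eta$, and then $M$ and $\omega$. Choose $\ell\in\mathcal G$ with $\eta\ell\le\epsilon<\eta\ell/\gamma$. Start at the point with $u'=\rho\ell$, $u''=0$, $v=0$ and $f=0$. We claim that, while the iterates remain in $U$,

$$|R_k-\rho\ell|\le\sqrt\eta\,\ell,\qquad\|u_k''\|\le\eta\ell.$$

These bounds imply $R_k>\epsilon$ and $|s_k|=1-O(\eta^2)$. Since $r<\rho<r/\gamma$, they also force $\ell_k=\ell$ in (6). Equations (12) and (13) give

$$|u_{k+1}'|=\rho\ell+O(\eta\ell),\qquad\|u_{k+1}''\|\le|1-\tau_k|\eta\ell+O(\eta^2\ell)\le\eta\ell.$$

The claim follows by induction. Both gradients remain $O(\epsilon/\eta)$, and each round lowers $f$ by $O(\epsilon^2/\eta^2)$. As before, at least $\kappa_1/\epsilon^2$ rounds take place in $U$. ∎

**Remark 4.1.** Theorem 8 persists under sufficiently small perturbations of the coefficients of $F$ and of the linear equation. The proof of Lemma 1 rests on strict inequalities and on a regular value over a compact set, both of which persist. The chart $\Psi$ depends smoothly on the data. In the proof of Lemma 3, the data may be treated as further variables converging along with $z$. That lemma therefore holds for all nearby instances with the original $a$ and $b$, and the rest of the argument is unchanged.

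## 5 Two Improved Bounds

In this section, implied constants may depend on the instance and on the parameters of the algorithm.

### 5.1 Models Without Coordinate Constraints

Suppose that $G$ is absent and $F$ is a polynomial. Suppose also that the inequalities on $y$, including its ordering, are affine and define a polytope $Y$.

We use the following fact [13, Chapter 4]. Consider a subset of a fixed ball defined by a bounded number of polynomial equations and inequalities of bounded degree. It has a bounded number of connected components, and any two points of a component are joined within it by a piecewise smooth curve of bounded length. These bounds do not depend on the coefficients. The next lemma adapts Yomdin's argument on near-critical values [12].

**Lemma 9.** *Let $\epsilon$ be small and $\nu\ge\epsilon$. The values of $f$ at feasible points with $m_{KKT}\le\nu$ lie in $O(1)$ intervals of length $O(\nu)$. For each fixed $Q$, the same holds for the values at feasible points with $m_y\le\nu$, uniformly in $Q$.*

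*Proof.* Group the points by their set $J$ of almost active inequalities. By compactness, for small $\epsilon$ only those sets $J$ occur which are simultaneously active somewhere in $Y$. Each $y$ in the group then lies within $O(\epsilon)$ of the affine space $A_J$ where these inequalities are tight.

All unit directions tangent to the orthogonal group and parallel to $A_J$ are admissible. Thus $m_{KKT}\le\nu$ bounds the corresponding component of the gradient by $\nu$. Projecting $y$ onto $A_J$ changes $f$ and this component by $O(\epsilon)$.

It therefore suffices to treat the points of a fixed ball where $f$, restricted to the product of the orthogonal group and $A_J$, has gradient of norm $O(\nu)$. The fact above applies to this set. Integrating along the connecting curves shows that $f$ varies by $O(\nu)$ on each component. The argument with $Q$ fixed is identical, and it is uniform because $Q$ affects only the coefficients. ∎

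**Theorem 10.** *Under the hypotheses of this subsection, Algorithm 1 stops within $O(\epsilon^{-3/2}\log(1/\epsilon))$ iterations from every feasible start.*

*Proof.* The measures are bounded, and $m_{KKT}\le m_x+m_y$ because the blocks are uncoupled.

An $x$-update needs no projection. Taylor's theorem shows that it accepts a step of at least $\kappa m_x$ and lowers $f$ by at least $\kappa m_x^2$. In a $y$-update or joint update with measure $m>\epsilon$, every step $t\le\kappa\epsilon$ keeps $y$ in $Y$ and passes the line-search test. Such an update lowers $f$ by at least $\kappa\epsilon m$.

Within one $y$-phase, Lemma 9 therefore allows only $O(1/\epsilon)$ updates with $m_y\in(\nu,2\nu]$. Summing over $\nu=2^j\epsilon$, each $y$-phase has $O(\epsilon^{-1}\log(1/\epsilon))$ updates.

An $x$-update with $m_x\in(\nu,2\nu]$ and $\nu\ge\epsilon$ starts where $m_{KKT}\le3\nu$. By Lemma 9, there are $O(1/\nu)$ such updates in the entire run. Call an $x$-update *large* if $m_x>\sqrt\epsilon$. Summing over $\nu=2^j\sqrt\epsilon$, there are $O(\epsilon^{-1/2})$ large updates.

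Call a $y$-phase *exceptional* if it lowers $f$ by more than $\sqrt\epsilon$ or is followed by a large update. There are $O(\epsilon^{-1/2})$ exceptional phases. Together they contain $O(\epsilon^{-3/2}\log(1/\epsilon))$ updates.

Every other $y$-phase ends at a point with $m_{KKT}\le2\sqrt\epsilon$, and every remaining $x$-update or joint update starts at such a point. By Lemma 9, all updates not yet counted start at objective values lying in $O(1)$ intervals of length $O(\sqrt\epsilon)$. Each lowers $f$ by at least $\kappa\epsilon^2$, so there are $O(\epsilon^{-3/2})$ of them. ∎

### 5.2 A Relative Entry Test

In Theorem 8, the algorithm repeatedly selects a block whose measure is of order $\epsilon$ while $m_{KKT}$ is of order one. This suggests comparing the two. Fix $\zeta\in(0,1]$, and replace the threshold $\epsilon$ in the two block tests of Algorithm 1 by

$$\max\{\epsilon,\ \zeta\,m_{KKT}(z)\}.\tag{19}$$

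The method still stops exactly when $m_{KKT}\le\epsilon$. The additional cost is an evaluation of $m_{KKT}$ in each iteration, which requires no projection onto $\mathcal C$.

**Theorem 11.** *On the instances of Theorem 8, Algorithm 1 with threshold (19) stops within $O(\log(1/\epsilon))$ iterations from every start in $\mathcal L$.*

*Proof.* Every update now has measure at least $\zeta m_{KKT}$. By Lemma 1(3), it lowers $f$ by at least $\kappa m_{KKT}^2$.

Let $H$ be the hyperplane in (3), and let $F^*$ be the minimum of $F$ on $H$. By strong convexity, the squared norm of the gradient of $F$ along $H$ is at least $\kappa(F-F^*)$. The eigenvalues are distinct, so the map $z\mapsto X$ from $\mathcal C$ to $H$ has an invertible differential on the compact set $\mathcal L$. With Lemma 1(2), this gives $m_{KKT}^2\ge\kappa(f-F^*)$ on $\mathcal L$.

The gap $f-F^*$ therefore decreases geometrically. An update occurs only if $m_{KKT}>\epsilon$, which requires a gap of at least $\kappa\epsilon^2$. ∎

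## 6 Conclusion

With the polar retraction and equal tolerances, the $O(1/\epsilon^2)$ guarantee for Staged-BCD cannot be replaced by $o(1/\epsilon^2)$. This is so even on one $4\times4$ instance with a strongly convex quadratic objective and separated eigenvalues. For polynomial objectives over a polytope of spectra, such behavior requires a coordinate constraint, and one linear equation suffices. On our example, a relative entry test removes it.

Three questions remain open. For $\alpha\ge1/2$ we have not obtained a start independent of $\epsilon$, because Lemma 5 needs steps that overshoot. We do not know whether the exponent $3/2$ in Theorem 10 is sharp. Finally, our construction uses the mixed term of a quadratic objective, so it does not settle whether a fixed generalized semidefinite program, whose objective is linear, can be equally slow.

## Appendix A. Regularity of the Example

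*Proof of Lemma 1.* Let $Y$ be the box in (3) and put $p=Q^\top\mathbf 1$, so that $c=\sum_jy_j(1+p_j^2)$. All entries of $\nabla_yc$ lie in $[1,5]$.

The map $Q\mapsto p$ is a submersion onto the sphere of radius two. Hence, for $y\in Y$, the critical values of $c(\cdot,y)$ are $\sum_jy_j+4y_k$ for $k=1,\dots,4$. Since $|\sum_jy_j|\le1$ and $|4y_k|\ge3$, these values are nonzero and include both signs. Thus zero is an attained regular value. By the implicit function theorem and compactness, there is $C$ with

$$\operatorname{dist}(Q,\mathcal C_x(y))\le C|c(Q,y)|\qquad\text{for all orthogonal }Q\text{ and all }y\in Y.\tag{20}$$

Suppose $\mathcal C_y(Q)\neq\emptyset$. Then $c(Q,\cdot)$ is nonpositive at the lowest corner of $Y$ and nonnegative at the highest. Moving $y\in Y$ toward the appropriate corner gives

$$\operatorname{dist}(y,\mathcal C_y(Q))\le|c(Q,y)|.\tag{21}$$

Bounds (20) and (21) imply the continuity of the slices, which proves part 1.

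Completing the square gives $F(X)\ge q(X-\Lambda)-h^2/(2M)$. For large $M$, the inequality $F(X)\le1/M$ therefore implies $\|X-\Lambda\|_F<1/8$. Each eigenvalue is then within $1/8$ of the center of its interval, which proves part 2.

For $z\in\mathcal L$ and uniformly small $t$, a trial point before projection has $y\in Y$ and violates $c=0$ by $O(t^2)$. By (20) and (21), each of the three projections moves it by $O(t^2)$. Hence $f(z(t))\le f(z)-tm+Ct^2$. Since $m$ is bounded on $\mathcal L$, the accepted step is at least $\kappa m$. This proves part 3. ∎

We finish with the assumptions of [7], read as in Remark 1.1.

- Assumptions 1 and 2 hold because the data are polynomial and $y$ is bounded.
- Assumption 3 holds on $\mathcal L$ by parts 1 and 2 of Lemma 1.
- In Assumption 4, the bound for the $x$-block is (20). For the other two bounds, first clip $y$ to $Y$. This changes $y$ and $c$ by at most a constant times the violation of the inequalities. Then apply (21) for the $y$-block, or (20) for the joint bound.
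- Assumptions 5 and 6 hold because the orthogonal group is a compact embedded submanifold.
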